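# The Topologies on Which Vector-Valued Gaussian Belief Propagation Always Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian belief propagation (BP) for a linear Gaussian model is known to converge, whatever the coefficients, when the factor graph has at most one loop. This paper determines all factor graphs that carry such a guarantee. Call a node a *junction* if it keeps at least three neighbors after all pendant trees are pruned. For a connected graph with arbitrary prescribed dimensions, Gaussian BP converges for every model and every schedule if and only if the junctions are all one-dimensional and are either all variables or all factors. The same criterion is exact for the synchronous schedule alone, except possibly on one explicit class of graphs with mixed dimensions. In particular, the single-loop condition is necessary when all dimensions are at least two, while scalar problems admit exactly two families of graphs, which are exchanged by transposing the coefficient matrix. The proof constructs unstable models on four types of subgraph, for all lengths of their paths.

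## 1. Introduction

The topology of a distributed estimation system is usually fixed before its numerical parameters are known. Gains drift, noise levels change, and nonlinear measurements are linearized anew at each step. A convergence guarantee that depends only on the topology is therefore especially useful.

For linear Gaussian models with vector variables, Du et al. (2018) proved that the message information matrices of Gaussian BP always converge, and that the message means converge exactly when a certain matrix $\mathbf Q$ has spectral radius below one. They also proved that $\rho(\mathbf Q)<1$ for all parameters when the factor graph consists of one loop with trees attached. A second guarantee of this kind follows from Moallemi and Van Roy (2009): BP converges when the variables are scalar and each factor involves at most two of them. Other conditions, such as walk-summability (Malioutov et al., 2006) and the conditions of Li and Wu (2019) for high-order factors, depend on the numerical parameters. Individual examples of divergence are also known; see, e.g., Cheng et al. (2026, Appendix A.2).

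This paper asks for the converse of the single-loop theorem. *On which factor graphs does Gaussian BP converge for all coefficients, priors and noise covariances?* The answer involves only the nodes at which the loops branch: these must be scalar, and they must lie on one side of the bipartite graph. The number of loops and their lengths play no role. The main work lies in the necessity of this condition, since a divergent model has to be found on every graph that violates it, however long its loops are.

For convergence under all schedules, the classification is complete. For the synchronous schedule alone, it is complete whenever the variables share one dimension and the observations share one dimension. With mixed dimensions there is one class of graphs, described in Definition 1, on which we obtain divergence only under a different periodic schedule.

The closest results in spirit concern fixed points. Watanabe (2011) characterized the signed graphs on which binary BP has a unique fixed point for all interaction strengths. Watanabe (2026) relates the fixed points of the covariance equations of Gaussian Markov random fields to the graph. In the present setting the fixed point of the information matrices is always unique and attracting, and the issue is the stability of the means.

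Section 2 states the problem, and Section 3 writes BP in a form that treats variables and factors alike. Section 4 proves the classification. Section 5 compares it with existing conditions, and Section 6 concludes.

*Notation:* $\mathbf X\succ\mathbf Y$ ($\mathbf X\succeq\mathbf Y$) means that $\mathbf X-\mathbf Y$ is positive definite (semidefinite). The Euclidean and spectral norms are written $\|\cdot\|$, and $\rho(\cdot)$ is the spectral radius. The all-ones vector is $\mathbf 1$, $\mathrm i=\sqrt{-1}$, and $\mathbf E$ is the $3\times3$ matrix $\mathbf 1\mathbf 1^T-\mathbf I$.

## 2. Problem Statement

Let $G$ be a finite, simple, connected bipartite graph. Its two *sides* are the variable nodes $i$ and the factor nodes $n$. Letters $u,v,w$ denote nodes of either side, and $\mathcal B(u)$ is the set of neighbors of $u$. Each node has a prescribed dimension $N_u\ge1$. It is *scalar* if $N_u=1$ and *vector-valued* otherwise. A *model on $G$* is

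$$
\mathbf y_n=\sum_{i\in\mathcal B(n)}\mathbf A_{n,i}\mathbf x_i+\mathbf z_n, \tag{1}
$$

with $\mathbf A_{n,i}\in\mathbb R^{N_n\times N_i}$ and independent $\mathbf x_i\sim\mathcal N(\mathbf 0,\mathbf W_i)$, $\mathbf z_n\sim\mathcal N(\mathbf 0,\mathbf R_n)$, where $\mathbf W_i,\mathbf R_n\succ\mathbf 0$. The posterior mean of $\mathbf x_i$ is $\widehat{\mathbf x}_i$. No rank condition is imposed. The divergent models below form open sets, so requiring all $\mathbf A_{n,i}$ to have full rank would change none of the results.

The *core* of $G$ is what remains after nodes of degree at most one are deleted repeatedly. A *junction* is a node of degree at least three in the core.

**Definition 1.** The graph $G$ is *tame* if its junctions are all scalar and all on one side. It is *exceptional* if its junctions are all on one side, every junction that lies on a cycle is scalar, and some junction is vector-valued.

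A graph has no junction exactly when it has at most one loop, and it is then tame. A graph with a junction has a junction on a cycle. Hence an exceptional graph has both a scalar and a vector-valued node on the same side.

## 3. Gaussian BP in Symmetric Form

Put $\mathbf A_{i,n}=\mathbf A_{n,i}^T$ and

$$
\mathbf D_i=\mathbf W_i^{-1},\quad \sigma_i=1,\quad \mathbf y_i=\mathbf 0,\qquad\quad \mathbf D_n=\mathbf R_n,\quad \sigma_n=-1 .
$$

Each directed edge $u\to v$ carries a message $(\mathbf S_{u\to v},\boldsymbol\xi_{u\to v})$, which is updated by

$$
\mathbf S_{u\to v}\leftarrow\mathbf D_u+\sum_{w\in\mathcal B(u)\setminus v}\mathbf A_{u,w}\mathbf S_{w\to u}^{-1}\mathbf A_{w,u}, \tag{2}
$$

$$
\boldsymbol\xi_{u\to v}\leftarrow\mathbf S_{u\to v}^{-1}\Big(\mathbf y_u+\sigma_u\sum_{w\in\mathcal B(u)\setminus v}\mathbf A_{u,w}\boldsymbol\xi_{w\to u}\Big), \tag{3}
$$

where (3) uses the matrix just computed in (2).

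These are the usual updates (Du et al., 2018, Section 3). The message from variable $i$ to factor $n$ has information matrix $\mathbf S_{i\to n}$ and mean $\boldsymbol\xi_{i\to n}$. The reverse message has information matrix $\mathbf A_{i,n}\mathbf S_{n\to i}^{-1}\mathbf A_{n,i}$ and information vector $\mathbf A_{i,n}\boldsymbol\xi_{n\to i}$. For scalar nodes, this symmetric form goes back to work on multiuser detection (Montanari et al., 2005; Bickson et al., 2008). Define

$$
\mathbf P_u=\Big(\mathbf D_u+\sum_{w\in\mathcal B(u)}\mathbf A_{u,w}\mathbf S_{w\to u}^{-1}\mathbf A_{w,u}\Big)^{-1},\qquad
\boldsymbol\mu_i=\mathbf P_i\sum_{n\in\mathcal B(i)}\mathbf A_{i,n}\boldsymbol\xi_{n\to i}.
$$

At a variable node these are the belief covariance and mean.

A *schedule* is a sequence of sets of directed edges in which every directed edge occurs infinitely often. At each step, the messages in the current set are updated simultaneously. An *epoch* is a time interval in which every message is updated. The *synchronous* schedule alternates between all variable-to-factor messages and all factor-to-variable messages. We say that BP *converges* if all messages converge, for all observations and all initial values with $\mathbf S_{u\to v}\succ\mathbf 0$.

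The next lemma adapts the part-metric argument of Du et al. (2018) to this setting.

**Lemma 2.** *The recursion (2) has a unique positive definite fixed point $\mathbf S^*$, which depends continuously on the model. Under every schedule, $\mathbf S\to\mathbf S^*$.*

**Proof.** See Appendix A. ∎

For a factor node put $\widehat{\mathbf x}_n=\mathbf R_n^{-1}(\mathbf y_n-\sum_i\mathbf A_{n,i}\widehat{\mathbf x}_i)$. The normal equations then give $\mathbf D_u\widehat{\mathbf x}_u=\mathbf y_u+\sigma_u\sum_w\mathbf A_{u,w}\widehat{\mathbf x}_w$ at every node. Define the error

$$
\mathbf e_{u\to v}=\boldsymbol\xi_{u\to v}-\widehat{\mathbf x}_u+\sigma_u\mathbf S_{u\to v}^{-1}\mathbf A_{u,v}\widehat{\mathbf x}_v .
$$

Since $\sigma_u\sigma_w=-1$ for neighbors, the bracket in (3) equals

$$
\sigma_u\sum_{w\ne v}\mathbf A_{u,w}\mathbf e_{w\to u}+\big(\mathbf D_u\widehat{\mathbf x}_u-\sigma_u\mathbf A_{u,v}\widehat{\mathbf x}_v\big)+(\mathbf S_{u\to v}-\mathbf D_u)\widehat{\mathbf x}_u .
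$$

Thus the errors obey the homogeneous recursion

$$
\mathbf e_{u\to v}\leftarrow\sigma_u\mathbf S_{u\to v}^{-1}\sum_{w\in\mathcal B(u)\setminus v}\mathbf A_{u,w}\mathbf e_{w\to u}. \tag{4}
$$

The same calculation with no neighbor omitted gives

$$
\boldsymbol\mu_i-\widehat{\mathbf x}_i=\mathbf P_i\sum_{n\in\mathcal B(i)}\mathbf A_{i,n}\mathbf e_{n\to i}. \tag{5}
$$

At $\mathbf S=\mathbf S^*$, one synchronous iteration of (4) multiplies the variable-to-factor errors by a matrix $-\mathbf Q$. This is the matrix $\mathbf Q$ of Du et al. (2018). For any periodic schedule, we call the linear map given by one period of (4) at $\mathbf S^*$ the *period map*. If its spectral radius exceeds one, then BP started at $\mathbf S^*$ with suitable means has unbounded messages.

## 4. Convergence Analysis

### 4.1 Convergence on Tame Graphs

**Theorem 3.** *If $G$ is tame, then for every model on $G$ and every schedule, BP converges and $\boldsymbol\mu_i\to\widehat{\mathbf x}_i$. In particular, $\rho(\mathbf Q)<1$.*

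**Proof.** Let $\mathcal U$ be a side that contains all junctions. In this proof $w\in\mathcal U$ and $u,u'\notin\mathcal U$, and $\mathbf S$, $\mathbf P$ denote the limiting matrices. For each edge,

$$
\mathbf P_u\mathbf A_{u,w}\mathbf S_{w\to u}^{-1}=\mathbf S_{u\to w}^{-1}\mathbf A_{u,w}\mathbf P_w .
$$

Indeed, after multiplication by $\mathbf P_u^{-1}$ on the left and $\mathbf P_w^{-1}$ on the right, both sides become $\mathbf A_{u,w}+\mathbf A_{u,w}\mathbf S_{w\to u}^{-1}\mathbf A_{w,u}\mathbf S_{u\to w}^{-1}\mathbf A_{u,w}$. For fixed $w$ we may therefore define

$$
\mathbf V_u=\mathbf P_u^{1/2}\mathbf A_{u,w}\mathbf S_{w\to u}^{-1}\mathbf P_w^{-1/2}=\mathbf P_u^{-1/2}\mathbf S_{u\to w}^{-1}\mathbf A_{u,w}\mathbf P_w^{1/2}. \tag{6}
$$

Measure the errors by

$$
\boldsymbol\gamma_{w\to u}=\mathbf P_u^{1/2}\mathbf A_{u,w}\mathbf e_{w\to u},\qquad \boldsymbol\gamma_{u\to w}=\mathbf P_u^{1/2}\mathbf S_{u\to w}\mathbf e_{u\to w}.
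$$

By (4), these vectors satisfy a closed linear recursion. By Lemma 2, its coefficients converge to those of

$$
\boldsymbol\gamma_{u\to w}\leftarrow\sigma_u\sum_{w'\ne w}\boldsymbol\gamma_{w'\to u},\qquad
\boldsymbol\gamma_{w\to u}\leftarrow\sigma_w\sum_{u'\ne u}\mathbf V_u\mathbf V_{u'}^T\boldsymbol\gamma_{u'\to w}. \tag{7}
$$

Let $\mathbf C$ be the nonnegative matrix, indexed by directed edges, whose entries are the norms of the coefficient blocks in (7). We show that $\rho(\mathbf C)<1$.

Fix $w$ in the core and put $\mathbf L_u=\mathbf P_w^{1/2}\mathbf A_{w,u}\mathbf S_{u\to w}^{-1}\mathbf A_{u,w}\mathbf P_w^{1/2}$. Then $\sum_u\mathbf L_u\prec\mathbf I$, because $\mathbf D_w\succ\mathbf 0$. Using both expressions in (6), we get $\mathbf V_u^T\mathbf V_u=\mathbf L_u(\mathbf I-\mathbf L_u)^{-1}$. Hence

$$
\sum_u\mathbf V_u^T(\mathbf I+\mathbf V_u\mathbf V_u^T)^{-1}\mathbf V_u=\sum_u\mathbf L_u\prec\mathbf I .
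$$

So the block row with blocks $\mathbf V_u^T(\mathbf I+\mathbf V_u\mathbf V_u^T)^{-1/2}$ has norm below one. For vectors $\mathbf c_u$ that are not all zero, this gives $\|\sum_u\mathbf V_u^T\mathbf c_u\|^2<\sum_u\mathbf c_u^T(\mathbf I+\mathbf V_u\mathbf V_u^T)\mathbf c_u$, that is,

$$
\sum_{u\ne u'}\mathbf c_u^T\mathbf V_u\mathbf V_{u'}^T\mathbf c_{u'}<\sum_u\|\mathbf c_u\|^2. \tag{8}
$$

Let $\mathbf K_w$ be the symmetric matrix, indexed by the core neighbors of $w$, with zero diagonal and off-diagonal entries $\|\mathbf V_u\mathbf V_{u'}^T\|$. There are unit vectors $\mathbf c_u$ with $\mathbf c_u^T\mathbf V_u\mathbf V_{u'}^T\mathbf c_{u'}=\|\mathbf V_u\mathbf V_{u'}^T\|$ for all these pairs at once. If $w$ has two core neighbors, take a leading pair of singular vectors. Otherwise $w$ is scalar, so each $\mathbf V_u$ is a column, and we take $\mathbf c_u$ in its direction. Applying (8) to multiples of these vectors gives $\mathbf K_w\prec\mathbf I$. Since $\mathbf K_w$ is nonnegative, $\|\mathbf K_w\|<1$.

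Every core node outside $\mathcal U$ has exactly two core neighbors. On the core, therefore, $\mathbf C$ alternates between a permutation and the direct sum of the $\mathbf K_w$, and its spectral radius there is below one. An edge outside the core lies on no closed non-backtracking walk, so such edges contribute only zero eigenvalues. Thus $\rho(\mathbf C)<1$.

We finish with the standard weighted maximum norm argument (Bertsekas and Tsitsiklis, 1989). Choose a positive vector $\mathbf r$ and $c<1$ with $\mathbf C\mathbf r<c\,\mathbf r$ entrywise. From some time on, the actual block norms satisfy the same inequality. Then the maximum of $\|\boldsymbol\gamma\|/r$ over directed edges never increases, and it shrinks by the factor $c$ in every epoch. So $\boldsymbol\gamma\to\mathbf 0$. Now (4) gives $\mathbf e\to\mathbf 0$, and (5) gives $\boldsymbol\mu_i\to\widehat{\mathbf x}_i$. ∎

### 4.2 Models with a Prescribed Fixed Point

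To construct divergent models, we choose the fixed point first and read off the model from it. A *pattern* on a subgraph $H\subseteq G$ assigns to each edge $uv$ of $H$ a *load* $p_{uv}\in(0,1)$ and unit vectors $\mathbf a_{u,v}\in\mathbb R^{N_u}$, $\mathbf a_{v,u}\in\mathbb R^{N_v}$, such that

$$
\sum_{v:\,uv\in H}p_{uv}\,\mathbf a_{u,v}\mathbf a_{u,v}^T\preceq\mathbf I\qquad\text{for every }u. \tag{9}
$$

Write $\omega(p)=\sqrt{p/(1-p)}$, and note that $\omega(p)\,\omega(1-p)=1$. A pattern defines a scalar recursion on the directed edges of $H$:

$$
h_{u\to v}\leftarrow\sigma_u\sum_{w\ne v}\langle\mathbf a_{u,v},\mathbf a_{u,w}\rangle\,\omega(p_{uw})\,h_{w\to u}. \tag{10}
$$

**Lemma 4.** *Fix a periodic schedule. If one period of (10) has spectral radius greater than one, then so does the period map of every model in a nonempty open set of models on $G$.*

**Proof.** Multiply all loads by a number slightly below one. This makes (9) strict and keeps the spectral radius above one. Define

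$$
\mathbf D_u=\mathbf I-\sum_{v:\,uv\in H}p_{uv}\mathbf a_{u,v}\mathbf a_{u,v}^T,\qquad
\mathbf A_{u,v}=\sqrt{p_{uv}(1-p_{uv})}\;\mathbf a_{u,v}\mathbf a_{v,u}^T,
$$

with $\mathbf A_{u,v}=\mathbf 0$ off $H$. Put $\mathbf S_{u\to v}=\mathbf I-p_{uv}\mathbf a_{u,v}\mathbf a_{u,v}^T$ on $H$ and $\mathbf S_{u\to v}=\mathbf I$ off $H$. On $H$ we have $\mathbf A_{u,w}\mathbf S_{w\to u}^{-1}\mathbf A_{w,u}=p_{uw}\mathbf a_{u,w}\mathbf a_{u,w}^T$, so $\mathbf S=\mathbf S^*$.

The surjective linear map $h_{u\to v}=(1-p_{uv})\,\mathbf a_{u,v}^T\mathbf e_{u\to v}$ turns each update (4) into the update (10). Hence every eigenvalue of one period of (10) is an eigenvalue of the period map. The continuity statement of Lemma 2 gives the open set. ∎

Let $\mathbf B$ be the coefficient matrix of (10). Call a pattern *unstable* if $\mathbf h=z\mathbf B\mathbf h$ has a nonzero solution with $|z|<1$. One synchronous iteration of (10) then has the eigenvalue $z^{-2}$, so Lemma 4 gives an open set of models with $\rho(\mathbf Q)>1$. We now reduce the equation $\mathbf h=z\mathbf B\mathbf h$ to the *branch nodes* of $H$, which are its nodes of degree at least three.

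**Threads.** Our subgraphs consist of *threads*: paths whose ends are branch nodes and whose interior nodes have degree two in $H$. A thread whose ends coincide is *closed*, and its length is even and at least four. At interior nodes we take both unit vectors equal. There, (9) says that consecutive loads sum to at most one.

Number the edges of $H$ at a branch node $u$ and call them *ports*. If port $j$ is the edge $uw$, put $\mathbf a_j=\mathbf a_{u,w}$, $h_j=h_{u\to w}$ and $g_j=z\,\omega(p_{uw})h_{w\to u}$. Then $\mathbf h=z\mathbf B\mathbf h$ reduces to

$$
h_j=\sigma_u\sum_{j'\ne j}\langle\mathbf a_j,\mathbf a_{j'}\rangle g_{j'} \tag{11}
$$

at each branch node, together with

$$
g_{\text{one end}}=\pm\,\Omega\,z^k\,h_{\text{other end}} \tag{12}
$$

in both directions along each thread of length $k$. The *gain* $\Omega$ is the product of $\omega(p)$ over the thread.

The sign in (12) is the same in both directions, and it can be chosen freely for each thread. Indeed, if the pattern uses $-\mathbf a_j$ at one port, then $-h_j$ and $-g_j$ satisfy (11) with $\mathbf a_j$, and satisfy (12) with the opposite sign.

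**Nodes of degree three.** Give the three ports positive *weights* with $q_1+q_2+q_3=1$. We use two constructions.

- A *plain* node has three equal unit vectors and loads $q_j$. Then (11) reads $\mathbf h=\sigma_u\mathbf E\mathbf g$.
- A *reversed* node requires $N_u\ge2$. The matrix with entries $\delta_{jj'}-\sqrt{q_jq_{j'}}$ is an orthogonal projection of rank two. It is therefore the Gram matrix of three vectors $\sqrt{1-q_j}\,\mathbf a_j\in\mathbb R^2$ with $\sum_j(1-q_j)\mathbf a_j\mathbf a_j^T=\mathbf I$. Use these $\mathbf a_j$, with loads $1-q_j$. Here $\langle\mathbf a_j,\mathbf a_{j'}\rangle=-\omega(q_j)\omega(q_{j'})$. Rename $h_j/\omega(q_j)$ as $h_j$, and $\omega(q_j)g_j$ as $g_j$. Then (11) reads $\mathbf h=-\sigma_u\mathbf E\mathbf g$, and port $j$ contributes an extra factor $\omega(q_j)$ to the gain of its thread.

The reversed node is the Naimark complement of the plain one. Its equal-weight case, three vectors at angles $2\pi/3$, also occurs in an example on walk-summability in Watanabe (2026, Section 13.8).

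In both constructions $\mathbf h=s\mathbf E\mathbf g$, and we call $s=\pm1$ the *type* of the node. A vector-valued node can thus take the type of the opposite side. We need two facts about the gains.

**(G1)** *A thread that joins nodes of opposite types, at most one of them reversed, and has weight $q$ at both ports can be given gain $\omega(q)$.* Use the loads $q,1-q,q,\dots$, starting from a plain end. If both ends are plain, the length is odd and the last load is $q$. Otherwise the length is even, the last load is $1-q$, and the factor $\omega(q)$ comes from the reversed port.

**(G2)** *A closed thread with weight $q<1/2$ at both ports can be given gain $\omega(q)^2$.* At a plain node use the loads $q,\frac12,\dots,\frac12,q$. At a reversed node use $1-q,q,\frac12,\dots,\frac12,q,1-q$, with no entries $\frac12$ if the length is four.

### 4.3 Four Sources of Divergence

A *theta* consists of two nodes joined by three internally disjoint paths. A *dumbbell* consists of two disjoint cycles joined by a path. An *eight* consists of two cycles with exactly one common node. A *tripod* consists of a center joined to three disjoint cycles by three paths that meet only at the center. The proposition below concerns the following subgraphs, with arbitrary lengths:

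1. a theta or dumbbell whose two branch nodes are on opposite sides or are not both scalar;
2. an eight whose branch node is vector-valued;
3. a tripod whose three outer branch nodes are on one side and whose center is on the other;
4. a tripod whose four branch nodes are on one side and whose center is vector-valued.

**Proposition 5.** *Every subgraph of kind 1, 2 or 3 carries an unstable pattern. Every subgraph of kind 4 carries a pattern that satisfies the hypothesis of Lemma 4 for some periodic schedule.*

**Proof.** Write $z=e^{-t}$, so that $|z|<1$ means $\operatorname{Re}t>0$. Throughout, $\varepsilon>0$ is small. For kind 1, make both branch nodes plain if they are on opposite sides, and otherwise reverse one that is vector-valued. Their types are then $+1$ and $-1$.

*Theta.* Let the threads have lengths $k_1,k_2,k_3$, and give them the weights

$$
(q_1,q_2,q_3)=\frac{1}{1+\varepsilon^2}\Big(\frac45,\ \frac15,\ \varepsilon^2\Big)
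$$

at both ends. By (G1), the coefficients in (12) can be made equal to

$$
w_1=\big(2+O(\varepsilon^2)\big)z^{k_1},\qquad w_2=-\big(\tfrac12+O(\varepsilon^2)\big)z^{k_2},\qquad w_3=-\varepsilon z^{k_3}.
$$

With $\boldsymbol\Gamma=\operatorname{diag}(w_1,w_2,w_3)$, the equations at the two nodes are $\mathbf h=\mathbf E\boldsymbol\Gamma\mathbf h'$ and $\mathbf h'=-\mathbf E\boldsymbol\Gamma\mathbf h$. They have a nonzero solution with $\mathbf h'=\mathrm i\mathbf h$ whenever

$$
\det(\mathbf I-\mathrm i\mathbf E\boldsymbol\Gamma)=1+w_1w_2+w_1w_3+w_2w_3+2\mathrm i\,w_1w_2w_3=0 .
$$

This determinant is analytic in $(t,\varepsilon)$ near the origin, where it equals

$$
(k_1+k_2)t-\big(\tfrac32-2\mathrm i\big)\varepsilon+O(|t|^2+\varepsilon^2).
$$

By the implicit function theorem it has a root

$$
t=\frac{3-4\mathrm i}{2(k_1+k_2)}\,\varepsilon+O(\varepsilon^2), \tag{13}
$$

and this root has positive real part.

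*Dumbbell.* Consider a node of type $s$ with a closed thread of length $k$ at ports 1 and 2, and a third port numbered 0. Give the ports $1,2,0$ the weights $q,q,1-2q$, and put $b=\omega(q)^2\in(0,1)$. Then $\omega(1-2q)^2=(1-b)/(2b)$. By (G2), the coefficient of the closed thread can be made $sbz^k$. For a solution with $h_1=h_2$, the node equations are $h_1=sg_0+bz^kh_1$ and $h_0=2bz^kh_1$. Hence

$$
h_0=\frac{2sb}{z^{-k}-b}\,g_0. \tag{14}
$$

Use the same $b$ at both ends of the dumbbell. Let the cycles have lengths $k_1,k_2$ and the connecting path have length $k_0\ge1$. By (G1) and (14), a nonzero solution exists when

$$
(e^{k_1t}-b)(e^{k_2t}-b)\,e^{2k_0t}=-2b(1-b).
$$

Put $b=1-\varepsilon^2$ and $t=\varepsilon\tau$, and divide by $\varepsilon^2$. The result is analytic in $(\tau,\varepsilon)$ and reads

$$
k_1k_2\tau^2+2+\varepsilon\Big[(k_1+k_2)\tau\big(1+\tfrac12k_1k_2\tau^2\big)+2k_0k_1k_2\tau^3\Big]+O(\varepsilon^2)=0 .
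$$

At $\varepsilon=0$ there is a simple root $\tau_0=\mathrm i\sqrt{2/(k_1k_2)}$, at which the bracket equals $-4k_0\tau_0$. This root continues to $\tau=\tau_0+2k_0\varepsilon/(k_1k_2)+O(\varepsilon^2)$. Therefore

$$
\operatorname{Re}t=\frac{2k_0}{k_1k_2}\,\varepsilon^2+O(\varepsilon^3)>0 .
$$

*Eight.* Let a closed thread of length $k_1$ join ports 1 and 2, and let one of length $k_2$ join ports 3 and 4. Alternate the loads $\frac15,\frac45$ along both, so that ports 1 and 4 have load $\frac15$ and ports 2 and 3 have load $\frac45$. In a two-dimensional subspace take

$$
\mathbf a_1=(\cos4\varepsilon,\ \sin4\varepsilon),\qquad \mathbf a_3=(\cos\varepsilon,\ -\sin\varepsilon),\qquad \mathbf a_2=\mathbf a_4=(0,1).
$$

At the branch node, the sum in (9) is $\operatorname{diag}(1-4\varepsilon^2,\,1+4\varepsilon^2)+O(\varepsilon^3)$. Multiplying all loads by $1-5\varepsilon^2$ therefore gives a pattern, and both of its gains are $1+O(\varepsilon^2)$.

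Choose both signs in (12) equal to $\sigma_u$, and put $t=\varepsilon\tau$. Up to terms $O(\varepsilon^2)$, equations (11) and (12) become

$$
\begin{aligned}
h_1&=(1-\varepsilon k_2\tau)h_4+4\varepsilon(h_1+h_3), &\qquad h_4&=(1-\varepsilon k_1\tau)h_1+\varepsilon(4h_2-h_4),\\
h_3&=(1-\varepsilon k_1\tau)h_2-\varepsilon(h_1+h_3), & h_2&=(1-\varepsilon k_2\tau)h_3+\varepsilon(4h_2-h_4).
\end{aligned}
$$

In each row, replace the right equation by the sum of the two equations divided by $\varepsilon$. The new system is analytic in $(\tau,\varepsilon)$. With $K=k_1+k_2$, at $\varepsilon=0$ it reduces to

$$
h_4=h_1,\qquad h_2=h_3,\qquad (K\tau-3)h_1=8h_3,\qquad (K\tau-3)h_3=-2h_1 .
$$

Its determinant is $\pm[(K\tau-3)^2+16]$, whose roots are simple. So the original system has a nonzero solution at

$$
t=\frac{3\pm4\mathrm i}{k_1+k_2}\,\varepsilon+O(\varepsilon^2), \tag{15}
$$

where again $\operatorname{Re}t>0$.

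*Tripod.* Make the outer branch nodes plain, and let $s$ be their type. Make the center plain for kind 3 and reversed for kind 4, so that its type is $-s$. Take all weights equal to $\frac13$, which gives $b=\frac12$. Let arm $j$ have a path of length $k_j$ and a cycle of length $l_j$. Apply (14), allowing either sign on each closed thread. The equation at the center becomes

$$
\mathbf h=\mathbf E\mathbf U\mathbf h,\qquad \mathbf U=\operatorname{diag}\Big(\frac{-z^{2k_j}}{\pm2z^{-l_j}-1}\Big). \tag{16}
$$

For kind 3, each $k_j$ is odd and each $l_j$ is even. Put $z=\mathrm ir$ with $0<r\le1$, and choose the signs so that $\pm z^{-l_j}=r^{-l_j}$. The diagonal entries of $\mathbf U$ are then $r^{2k_j}/(2r^{-l_j}-1)>0$. The Perron root of $\mathbf E\mathbf U$ is continuous in $r$, tends to $0$ as $r\to0$, and equals $2$ at $r=1$. It therefore equals $1$ for some $r<1$, and the pattern is unstable.

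For kind 4, choose all signs in (16) to be $+$. One period of the schedule first updates, $M$ times, every message except the three that leave the center along $H$. It then updates those three. While the three are frozen, the only feedback in (10) runs around the closed threads, with gain $\frac12$. As $M\to\infty$, the other messages therefore forget their initial values and approach the steady state $z=1$, for which $\mathbf U=-\mathbf I$. In the limit, one period multiplies the three central messages by $-\mathbf E$, which has the eigenvalue $-2$. So the spectral radius of one period exceeds one for large $M$. ∎

**Remark 6.** In (13) and (15), the eigenvalue $e^{2t}$ has real part greater than one, and the proof of Lemma 4 preserves this property. For the resulting models, the damped iteration matrix $(1-\theta)\mathbf I-\theta\mathbf Q$ is unstable for every $\theta\in(0,1]$.

### 4.4 The Classification

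**Lemma 7.** *If $G$ is not tame, then either it contains a subgraph of kind 1, 2 or 3, or it is exceptional and contains a subgraph of kind 4.*

**Proof.** See Appendix B. ∎

**Theorem 8.** *Let $G$ be a connected factor graph with arbitrary prescribed dimensions.*

*(a) Gaussian BP converges for every model on $G$ and every schedule if and only if $G$ is tame.*

*(b) Suppose that $G$ is not exceptional. Then synchronous Gaussian BP converges for every model on $G$ if and only if $G$ is tame. If $G$ is not tame, then $\rho(\mathbf Q)>1$ on a nonempty open set of models.*

**Proof.** Sufficiency is Theorem 3. If $G$ is not tame, Lemma 7 supplies one of the four subgraphs, Proposition 5 supplies a pattern on it, and Lemma 4 turns the pattern into an open set of divergent models. The schedule is synchronous unless the subgraph is of kind 4, which is needed only when $G$ is exceptional. ∎

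Uniform dimensions exclude exceptional graphs, which gives the following.

**Corollary 9.** *Let all variables have dimension $N$ and all observations have dimension $N'$. Then $\rho(\mathbf Q)<1$ for every model on $G$ if and only if $G$ satisfies the condition in the table.*

| | $N'=1$ | $N'\ge2$ |
|---|---|---|
| $N=1$ | no factor is a junction, or no variable is a junction | no factor is a junction |
| $N\ge2$ | no variable is a junction | at most one loop |

## 5. Relationships with Existing Convergence Conditions

### 5.1 Relationship with the Single-Loop Condition

The single-loop theorem of Du et al. (2018) is the case of Theorem 3 with no junctions. By Theorem 8(b), it cannot be extended to any further connected graph when all dimensions are at least two.

In the network model of that paper, agent $n$ owns a variable $x_n$ and a factor $f_n$, and $f_n$ involves $x_n$ and the variables of all neighbors of $n$.

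**Corollary 10.** *For any choice of dimensions, synchronous Gaussian BP converges for every model on a connected network if and only if the network has at most two agents.*

**Proof.** With at most two agents, the factor graph has at most one loop. Otherwise some agent $n$ has two neighbors $a$ and $b$. The paths $x_nf_n$, $x_nf_ax_af_n$ and $x_nf_bx_bf_n$ form a theta whose branch nodes are on opposite sides. ∎

As an example, take three scalar agents on a path, with $\mathbf W=\mathbf R=\mathbf I$ and

$$
\mathbf A=\begin{bmatrix}\sqrt{24}&\sqrt{21}&0\\ \sqrt{21}&\sqrt{21}&\sqrt{21}\\ 0&\sqrt{21}&\sqrt{24}\end{bmatrix}.
$$

The fixed point of (2) equals $4$ on the two edges with coefficient $\sqrt{24}$ and $7$ on the other edges. The matrix $\mathbf Q$ is nonnegative, and by symmetry $\rho(\mathbf Q)=\lambda^2$, where $\lambda$ is the positive root of

$$
\lambda^4=\tfrac37\sqrt{\tfrac32}\,\Big(\lambda+2\sqrt{\tfrac37}\Big).
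$$

This gives $\rho(\mathbf Q)\approx1.11$. Take $\mathbf y=(\mathbf I+\mathbf A\mathbf A^T)\mathbf 1$ and the usual uninformative initial factor messages. The first errors are $e_{i\to n}=-\sum_{k\ne n}A_{k,i}<0$. By (4), all errors computed in one step have the same sign, and they eventually grow geometrically. By (5), the belief means are unbounded.

### 5.2 Relationship with Pairwise Models

Transposing $\mathbf A$ and exchanging the roles of $\mathbf W^{-1}$ and $\mathbf R$ swaps the two sides of $G$. It leaves (2) unchanged and only reverses the sign in (4), so it preserves $\rho(\mathbf Q)$. This explains the symmetry of the table in Corollary 9.

The tame graphs whose junctions are variables extend the scalar pairwise models covered by Moallemi and Van Roy (2009), by allowing arbitrary dimensions away from the junctions. Their transposes include all models in which each unknown, of any dimension, enters at most two scalar measurements. Estimating branch flows from noisy balances at the nodes of a network is an example. Rebeschini and Tatikonda (2019) studied message passing for the noiseless flow problem and for its dual voltage problem. Theorem 8(a) shows that there is no third family.

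## 6. Conclusions

A factor graph guarantees the convergence of Gaussian BP, for all parameters and all schedules, exactly when its junctions are scalar and lie on one side. Every other graph contains a theta, dumbbell, eight or tripod that supports divergence on an open set of models. Outside the exceptional class, this divergence already occurs under the synchronous schedule. Whether every exceptional graph also has a model with $\rho(\mathbf Q)>1$ is not settled here. It would suffice to find an unstable pattern on every tripod of kind 4.

## Appendix A.

We prove Lemma 2. Choose $\kappa\ge1$ such that $\mathbf D_u+\sum_w\mathbf A_{u,w}\mathbf D_w^{-1}\mathbf A_{w,u}\preceq\kappa\mathbf D_u$ for all $u$. After two epochs, the messages lie in the compact convex set

$$
\mathcal C=\{\mathbf S:\ \mathbf D_u\preceq\mathbf S_{u\to v}\preceq\kappa\mathbf D_u\ \text{ for all }u\to v\}.
$$

Every update preserves $\mathcal C$, so Brouwer's theorem gives a fixed point $\mathbf S^*\in\mathcal C$.

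Suppose that $\mathbf S\in\mathcal C$ and that $\alpha^{-1}\mathbf S^*\preceq\mathbf S\preceq\alpha\mathbf S^*$ on every directed edge, with $\alpha\ge1$. Since inversion reverses order, an updated matrix $\mathbf S'_{u\to v}$ satisfies $\mathbf S'_{u\to v}-\mathbf D_u\preceq\alpha(\mathbf S^*_{u\to v}-\mathbf D_u)$. Hence

$$
\mathbf S'_{u\to v}\preceq\alpha'\,\mathbf S^*_{u\to v},\qquad \alpha'=\alpha-(\alpha-1)/\kappa .
$$

In the same way, $\mathbf S^*_{u\to v}\preceq\alpha'\mathbf S'_{u\to v}$. So $\alpha-1$ shrinks by the factor $1-1/\kappa$ in every epoch. This proves convergence, and hence uniqueness.

If a sequence of models converges to a model, then their fixed points stay in a compact set of positive definite matrices. Every limit point is a fixed point of the limiting model. Uniqueness then gives continuity. ∎

## Appendix B.

We prove Lemma 7. We work in the core, which is connected and has minimum degree at least two. Assume that there is no subgraph of kind 1 or 2.

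*Step 1: junctions on cycles are scalar.* Let $u$ be a junction on a cycle $C$. Leave $u$ by an edge not in $C$, and continue without backtracking until the walk first reaches $C$ or a node that it has already visited. Call the traversed subgraph $H_u$. Then $C\cup H_u$ is a theta, a dumbbell or an eight, and $u$ is one of its branch nodes. By assumption, $u$ is scalar and all branch nodes of $C\cup H_u$ are on the side of $u$.

*Step 2: junctions on a common cycle are on one side.* Suppose that $u$ and $v$ are junctions on $C$ on opposite sides. By Step 1, the nodes at which $H_u$ and $H_v$ meet $C$ are on opposite sides, and hence distinct. There are three cases.

- $H_u$ and $H_v$ share a node outside $C$. Their union then contains a path from $u$ to $v$ whose interior avoids $C$. Together with $C$, it forms a theta with branch nodes $u$ and $v$.
- $H_u$ and $H_v$ are disjoint paths whose ends occur on $C$ in the cyclic order $u,v,u',v'$. Deleting the arc from $u'$ to $v'$ from $C\cup H_u\cup H_v$ leaves a theta with branch nodes $u$ and $v$.
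- Otherwise, $C$ has disjoint arcs $I_u$ and $I_v$, possibly single nodes, whose ends are the nodes at which $H_u$ and $H_v$, respectively, meet $C$. The graphs $H_u\cup I_u$ and $H_v\cup I_v$ are disjoint, and each has exactly one cycle. Joining them by one of the two remaining arcs of $C$ gives a dumbbell. One of its branch nodes is a branch node of $C\cup H_u$, and the other is a branch node of $C\cup H_v$.

Each case produces a subgraph of kind 1, which is a contradiction.

*Step 3: all junctions on cycles are on one side.* Two distinct cycles that meet have a junction in common. Two disjoint cycles, with a shortest path between them, form a dumbbell, and its branch nodes are on one side by assumption. Together with Step 2, this proves the claim. Call this side $\mathcal U$.

*Step 4: the tripod.* Since $G$ is not tame, some junction $w$ is vector-valued or lies outside $\mathcal U$. By Steps 1 and 3, $w$ lies on no cycle, so all its edges are bridges. Follow three of them without backtracking, until each walk first repeats a node. The walks stay in different components of $G-w$, so they form a tripod with center $w$. Its outer branch nodes lie on cycles, and hence in $\mathcal U$.

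If $w$ can be chosen outside $\mathcal U$, the tripod is of kind 3. Otherwise all junctions lie in $\mathcal U$, the graph is exceptional, and the tripod is of kind 4. ∎
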